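# Ranking trees that adapt to every ROC curve

Claude

*Autonomous unpublished manuscript*

***Abstract*—The rate bound of Clémençon and Vayatis for the TREERANK algorithm concerns optimal ROC curves that are twice differentiable and uniformly curved. We keep their assumption that the level sets of the regression function lie in a VC class and drop every condition on the curve. For each concave curve and each proportion of positive labels, the minimax ranking error is determined up to logarithmic factors, both for the AUC and in sup norm. It is given by two explicit functionals of the chords of the curve. The lower bound holds even if the learner knows the curve. The upper bound is attained by a ranking tree with no tuning parameter. In the original setting, this tree improves the rate $\exp(-c\sqrt{\log n})$ to $(V/n)^{2/3}$ for the AUC, with no logarithmic factor, and to $((V+\log n)/n)^{2/3}$ in sup norm. It also handles classes of infinite VC dimension. An example shows that TREERANK can miss the curve-specific rate by a polynomial factor.**

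***Index Terms*—Bipartite Ranking, ROC Curve, AUC, Decision Tree, Minimax Lower Bound, Adaptation.**

## I. INTRODUCTION

In bipartite ranking, one observes $n$ instances with binary labels and must order the input space so that positive instances come first. The best order is that of the regression function $\eta$. Any other order is judged by the distance from its ROC curve to the optimal curve $\mathrm{ROC}^*$, either in $L_1$ (the AUC deficit $d_1$) or in sup norm ($d_\infty$).

Clémençon and Vayatis [1] introduced the recursive partitioning method TREERANK for this problem. Their main result, Theorem 23, assumes that the splits come from an intersection-stable class of VC dimension $V$ containing the level sets of $\eta$, and that $\mathrm{ROC}^{*\prime\prime}$ lies between two negative constants. It bounds both distances by $\exp(-c\sqrt{\log n})$. The same rate appears in [2]. The overlaying method of [3] has polynomial sup-norm rates for smooth curves, none of which is, to our knowledge, faster than $n^{-1/2}$.

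Faster rates are known for the AUC under other assumptions. They combine a noise condition with either a complexity bound on *pairwise* ranking rules [4] or Hölder smoothness of $\eta$ ([5], [6]). A VC bound on the level sets implies neither of the last two. For the related task of serving all cost-sensitive losses with one predictor, the worst-case rate is $\sqrt{V/n}$ up to logarithms (see [7] and its references). Each of these results assigns one rate to a whole family of curves.

Here we determine the difficulty of each curve separately. We attach to $\mathrm{ROC}^*$ two *chord moduli* $\Omega_1$ and $\Omega_\infty$, and prove that the minimax risk $\mathcal R_i$ among problems having this particular optimal curve satisfies
$$c\,\Omega_i(V/n)\le \mathcal R_i\le C(\log n)^2\,\Omega_i(V/n),\qquad i\in\{1,\infty\},$$
with universal constants, once $V$ exceeds a universal constant. The curve may have corners, linear parts or infinite slope, and the labels may be arbitrarily unbalanced. TREERANK does not satisfy the upper bound, so we introduce a different tree, WINDOWRANK.

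Several ingredients have antecedents. Describing a risk by a modulus, and doing so for each target separately, follows [8] and [9]. Scores are assembled from cost-sensitive classifiers in [3], [7] and [10]. Our overlapping search is the signed-digit expansion of computer arithmetic [11]. Our splitting rule compares candidates on their set differences, in the spirit of [12] and [13]. The probabilistic analysis uses localized envelopes [14] and offset processes [15]. The lower bound is of Assouad type, with sparse perturbations as in [16].

Section II fixes the framework. Section III defines the moduli and states the lower bound. Section IV describes the algorithm and its rates, and Section V extends them beyond VC classes. Section VI gives the comparison with TREERANK. Proofs are collected in the appendices.

## II. THE RANKING PROBLEM WITHOUT SMOOTHNESS

### A. Setup

Let $(X,Y)\in\mathcal X\times\{-1,+1\}$ have law $P=(\mu,\eta)$, where $\mu$ is the law of $X$ and $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. Set $Z=\mathbb I\{Y=1\}$ and $p=\mathbb EZ\in(0,1)$. We observe $n\ge3$ independent copies of $(X,Y)$, with empirical measure $P_n$. A class $\mathcal C$ of subsets of $\mathcal X$ is given, subject to the usual measurability conventions.

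**Assumption A.** For every $t\in(0,1)$, the set $\{\eta>t\}$ belongs to $\mathcal C$, up to a $\mu$-null set.

The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise, as are the constants implicit in $\asymp$. Bounds $V$ on the VC dimension are at least $1$.

### B. ROC curves and profiles

A *selection rule* $\psi:\mathcal X\to[0,1]$ has false and true positive rates
$$\alpha(\psi)=\frac{\mathbb E[(1-\eta)\psi]}{1-p},\qquad \beta(\psi)=\frac{\mathbb E[\eta\psi]}{p}.$$
Given a scoring function $s:\mathcal X\to\mathbb R$ and $u\in[0,1]$, let $\psi_u=\mathbb I\{s>z\}+\lambda\mathbb I\{s=z\}$, with $z\in[-\infty,\infty]$ and $\lambda\in[0,1]$ chosen so that $\mathbb E\psi_u=u$. This rule selects the top fraction $u$ of the population.

The ROC curve of $s$ is the path $u\mapsto(\alpha(\psi_u),\beta(\psi_u))$. Ties produce line segments, as in [1]. Write $\mathrm{ROC}(s,\alpha)$ for the largest ordinate at abscissa $\alpha$, put $\mathrm{ROC}^*=\mathrm{ROC}(\eta,\cdot)$, and set
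$$d_1(s)=\int_0^1\{\mathrm{ROC}^*(\alpha)-\mathrm{ROC}(s,\alpha)\}\,d\alpha,\qquad d_\infty(s)=\sup_{\alpha}\{\mathrm{ROC}^*(\alpha)-\mathrm{ROC}(s,\alpha)\}.$$

**Definition 1** (Profile). *The profile of $P$ is the nonincreasing function $q:(0,1)\to[0,1]$ whose law under Lebesgue measure is that of $\eta(X)$.*

The optimal curve is the path
$$u\mapsto\Big(\frac1{1-p}\int_0^u(1-q),\ \frac1p\int_0^uq\Big).\tag{1}$$
Fixing $q$ is therefore the same as fixing $p$ and $\mathrm{ROC}^*$. The mass of positives that $s$ loses in its top fraction $u$ (compare [17]) is
$$\Delta_s(u)=\int_0^uq-\mathbb E[\eta\psi_u].$$

We will use the variance-stabilizing scale of the Bernoulli law. For $a\in[0,1]$, put
$$\varphi(a)=\sin^2(\pi a/2),\qquad \sigma(a)=\min(a,1-a),$$
and set $\theta=\varphi^{-1}\circ\eta$ and $\vartheta=\varphi^{-1}\circ q$.

## III. CHORDS OF THE OPTIMAL ROC CURVE

### A. Two moduli

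Through (1), an interval $I\subset(0,1)$ defines an arc of $\mathrm{ROC}^*$. Giving one common score to the corresponding instances replaces the arc by its chord. Let $q_I$ and $\vartheta_I$ be the averages of $q$ and $\vartheta$ on $I$, and put
$$M(I)=\int_I|q-q_I|,\qquad \Gamma(I)=\iint_{I\times I}|q(v)-q(v')|\,dv\,dv'.$$
Jensen's inequality and the triangle inequality give
$$|I|M(I)\le\Gamma(I)\le2|I|M(I).\tag{2}$$
The largest vertical distance from the arc to its chord, and the area between them, are
$$\mathsf H(I)=\frac{M(I)}{2p(1-q_I)},\qquad \mathsf A(I)=\frac{\Gamma(I)}{4p(1-p)}.$$
The information that one observation carries about the order within the arc is measured by
$$\mathsf S(I)=\int_I(\vartheta-\vartheta_I)^2 .$$

**Definition 2** (Chord moduli). *For $\kappa>0$, let $w_\kappa(I)=\min\{1,\kappa/\mathsf S(I)\}$ and*
$$\Omega_\infty(\kappa)=\sup_I\,w_\kappa(I)\mathsf H(I),\qquad \Omega_1(\kappa)=\sup_{\mathcal I}\sum_{I\in\mathcal I}w_\kappa(I)\mathsf A(I),$$
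*where $\mathcal I$ ranges over finite families of disjoint intervals. If $q$ is almost everywhere constant on $I$, we set $M(I)=\mathsf H(I)=\mathsf A(I)=0$ and $w_\kappa(I)=1$.*

A chord thus counts in full when it is hard to distinguish from its arc, and is discounted otherwise. The moduli are nondecreasing, and
$$\Omega_i(\lambda\kappa)\le\lambda\,\Omega_i(\kappa)\qquad\text{for }\lambda\ge1.\tag{3}$$

**Proposition 3** (Examples).

1) *Smooth curves with rare positives. If $q\asymp p$, $-q'\asymp p$ and $1-q\asymp1$, both moduli are of order $(\kappa/p)^{2/3}$ for $\kappa\le p$.*

2) *Polygons. If $q<1$ is a nonconstant step function, both moduli are of order $\kappa$ as $\kappa\to0$.*

3) *A point of zero curvature. Let $q(v)=\frac12+\mathrm{sgn}(\frac12-v)|v-\frac12|^\zeta$ with $\zeta>1$. As $\kappa\to0$, $\Omega_\infty$ is of order $\kappa^{(\zeta+1)/(2\zeta+1)}$. The modulus $\Omega_1$ is of order $\kappa^{2/3}$ if $\zeta<4$, and $\kappa^{(\zeta+2)/(2\zeta+1)}$ if $\zeta>4$.*

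4) *A vertical initial segment. One always has $\Omega_\infty(\kappa)\ge\mathrm{ROC}^*(0)$.*

### B. A lower bound for each curve

**Theorem 4.** *There is a universal $V_1$ such that, for each $V\ge V_1$, one can find a probability space $(\mathcal X,\mu)$ and a class $\mathcal C$ of VC dimension at most $V$ with the following property. For every profile $q$, every $n$ and every possibly randomized learner $s_n$,*
$$\sup_P\ \mathbb E\,d_i(s_n)\ge c\,\Omega_i(V/n),\qquad i\in\{1,\infty\}.$$
*The supremum is over the laws $P=(\mu,\eta)$ that have profile $q$ and satisfy Assumption A.*

All these laws share the same $\mu$, $p$ and $\mathrm{ROC}^*$, so the learner may be told all three.

## IV. A RANKING TREE WITH OVERLAPPING WINDOWS

### A. The WINDOWRANK algorithm

A *window* of depth $d\ge1$ is an interval $W=[m-r,m+r]$ with $r=2^{-d}$ and $m\in r\mathbb Z\cap(0,1)$. Note that $\sigma(m)\ge r$. Each node of the tree carries a window, which is its guess for the location of $\theta(x)$. Its three children carry the upper, middle and lower halves of that window.

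> **WINDOWRANK ALGORITHM**
>
> 1) **Initialization.** Set $D=\lceil\frac12\log_2n\rceil$ and $m_1(x)\equiv1/2$.
>
> 2) **Iterations.** For $d=1,\dots,D-1$ and each window $[m-r,m+r]$ of depth $d$, let $J^-=[m-r/2,m]$ and $J^+=[m,m+r/2]$.
>
>    a) (SPLITTING STEP.) For $J\in\{J^-,J^+\}$, let $a_0<\dots<a_4$ divide $J=[a_0,a_4]$ into four equal parts, and put $t_j=\varphi(a_j)$. Using the whole sample, choose $B_J\in\mathcal C$ to minimize
>    $$T_J(B)=\max_{R\in\mathcal C}\max\big\{P_n[(Z-t_3)\mathbb I_{R\setminus B}],\ P_n[(t_1-Z)\mathbb I_{B\setminus R}]\big\}.$$
>
>    b) (ROUTING.) For $x$ with $m_d(x)=m$, set
>    $$m_{d+1}(x)=\begin{cases}m+r/2&\text{if }x\in B_{J^+},\\ m&\text{if }x\in B_{J^-}\setminus B_{J^+},\\ m-r/2&\text{otherwise.}\end{cases}$$
>
> 3) **Output.** The scoring function is $\hat s=m_D$.

The extrema are attained because $\mathcal C$ has finitely many traces on the sample.

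*Remark 1.* (WHY THE WINDOWS OVERLAP.) If $\theta(x)\in J$, either decision of $B_J$ is harmless. The split only has to avoid the error set
$$E_J=(\{\theta>a_4\}\setminus B_J)\cup(B_J\cap\{\theta\le a_0\}).$$
Each split therefore faces a classification problem with a built-in margin, whatever the distribution.

*Remark 2.* (COST OF A SPLIT.) Fewer than $4\sqrt n$ splits are computed. Each is a min-max problem, in general harder than the single maximization of TREERANK. If $\mathcal C$ is stable under union and intersection, any maximizer of $P_n[(Z-t_2)\mathbb I_B]$ has $T_J(B)=0$, which is the minimum. Weighted classification then suffices.

The windows visited by $x$ are nested, and the first is $[0,1]$. Let $F_W$ be the set of $x$ for which $W$ is the *last* visited window containing $\theta(x)$. These sets partition $\mathcal X$, and
$$x\in F_W\ \Longrightarrow\ \theta(x)\in W\ \text{ and }\ \hat s(x)\in W.\tag{4}$$
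For $W=[m-r,m+r]$, define
$$W^*=[m-3r,m+3r]\cap[0,1],\qquad I_W=\vartheta^{-1}(W^*),\qquad \xi_W=r\,\sigma(m)\,\mu(F_W).$$
At each depth, the intervals $I_W$ fall into seven families of disjoint intervals, according to $m/r$ modulo $7$.

The next statement is deterministic. It confines the effect of a wrong turn to the part of the curve near the window where it was made.

**Proposition 5** (Localization of errors). *For every $u\in(0,1)$,*
$$\Delta_{\hat s}(u)\le C\sum_{W:\,u\in I_W}\min\{M(I_W),\xi_W\},$$
*where $W$ ranges over the windows of depth at most $D$.*

### B. Rate bounds

Our main result makes no assumption on the optimal curve.

**Theorem 6.** *Suppose that Assumption A holds and that $\mathcal C$ has VC dimension at most $V$. Let $\delta\in(0,1)$ and $\kappa=(V\log n+\log(1/\delta))/n$. With probability at least $1-\delta$,*
$$d_i(\hat s)\le C\log n\;\Omega_i(\kappa),\qquad i\in\{1,\infty\}.$$
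*If moreover $\epsilon\le\eta\le1-\epsilon$ for some $\epsilon>0$, then on the same event $d_\infty(\hat s)\le C_\epsilon\Omega_\infty(\kappa)$, where $C_\epsilon$ depends only on $\epsilon$.*

Define
$$\mathcal R_i(q,V,n)=\sup_{(\mathcal X,\mathcal C)}\ \inf_{s_n}\ \sup_P\ \mathbb E\,d_i(s_n),$$
where $\mathcal C$ has VC dimension at most $V$, and $P$ has profile $q$ and satisfies Assumption A.

**Corollary 7.** *For every profile $q$, every $V\ge V_1$ and $i\in\{1,\infty\}$,*
$$c\,\Omega_i(V/n)\le\mathcal R_i(q,V,n)\le C(\log n)^2\,\Omega_i(V/n).$$
*WINDOWRANK attains the upper bound without knowing $q$ or $V$.*

A sharper analysis is possible under a margin condition.

**Assumption B.** There are $b\ge1$ and $\gamma\in[0,1]$ such that $\mu\{\theta\in J\}\le b|J|^\gamma$ for every interval $J$ of positive length.

**Theorem 8.** *Suppose that Assumptions A and B hold and that $\mathcal C$ has VC dimension at most $V$. Each of the following bounds holds with probability at least $1-\delta$:*
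$$p(1-p)\,d_1(\hat s)\le C\,b^{\frac1{2+\gamma}}\Big(\frac{V+\log(1/\delta)}n\Big)^{\frac{1+\gamma}{2+\gamma}},$$
$$p(1-\|\eta\|_\infty)\,d_\infty(\hat s)\le C\,b^{\frac1{2+\gamma}}\Big(\frac{V+\log(n/\delta)}n\Big)^{\frac{1+\gamma}{2+\gamma}}.$$

*Remark 3.* (COMPARISON WITH THEOREM 23 OF [1].) Under the hypotheses of that theorem, the slope of $\mathrm{ROC}^*$ is bounded and bi-Lipschitz. At threshold $t$, this slope is $\frac{1-p}{p}\frac t{1-t}$ [1, Proposition 8]. Hence $\|\eta\|_\infty<1$ and, by (1), $q$ is bi-Lipschitz. Since $\varphi$ is Lipschitz, Assumption B holds with $\gamma=1$. Assumption A holds once $\emptyset$ and $\mathcal X$ are added to $\mathcal C$. Theorem 8 then gives
$$\mathbb E\,d_1(\hat s)=O\big((V/n)^{2/3}\big),\qquad \mathbb E\,d_\infty(\hat s)=O\big(((V+\log n)/n)^{2/3}\big).$$
Cutting $[1/4,3/4]$ into intervals of length about $\kappa^{1/3}$ shows that $\Omega_1(\kappa)$ is at least of order $\kappa^{2/3}$. For each such curve, $\mathcal R_1$ is therefore exactly of order $(V/n)^{2/3}$ when $V_1\le V\le n$.

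## V. BEYOND VC CLASSES

The algorithm does not use $V$, so it can be run unchanged on larger classes. Let $N_{[\,]}(\varepsilon)$ be the smallest number of pairs of sets $B_-\subset B_+$ with $\mu(B_+\setminus B_-)\le\varepsilon$ such that every $B\in\mathcal C$ lies between the members of some pair.

**Theorem 9.** *Suppose that Assumptions A and B hold with $\gamma>0$, and that $\log N_{[\,]}(\varepsilon)\le A\varepsilon^{-\rho}$ for all $\varepsilon>0$, where $\rho\in(0,1)$. With probability at least $1-1/n$,*
$$\max\big\{p(1-p)\,d_1(\hat s),\ p(1-\|\eta\|_\infty)\,d_\infty(\hat s)\big\}\le C\,n^{-\frac{1+\gamma}{2+\gamma+\gamma\rho}},$$
*where $C$ depends only on $A,\rho,b,\gamma$.*

*Remark 4.* (ALL LEVELS AT THE RATE OF ONE.) This is Tsybakov's exponent for a single classification problem [18]. For convex subsets of the unit square and a bounded design density, $\rho=1/2$ [19, Corollary 2.7.9]. A quasi-concave $\eta$ with $\gamma=1$ is thus ranked at the rate $n^{-4/7}$.

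## VI. A TOY EXAMPLE

We now show that TREERANK does not satisfy Theorem 6. For $n>16$, consider the following law on $\mathcal X=\{1,\dots,5\}$. Each point may be replaced by an interval if a continuous design is wanted.

| $x$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\mu\{x\}$ | $\frac14-n^{-1/2}$ | $n^{-1/2}$ | $\frac14$ | $\frac14$ | $\frac14$ |
| $\eta(x)$ | $\frac34$ | $\frac34$ | $\frac12$ | $\frac12$ | $\frac14$ |

The optimal curve consists of three segments and does not depend on $n$. The class
$$\mathcal C=\big\{\emptyset,\{1\},\{1,2\},\{1,3\},\{1,2,3,4\},\mathcal X\big\}$$
is intersection-stable and satisfies Assumption A.

**Proposition 10.** *In this example, the output $s_n$ of TREERANK at any depth at least $1$ satisfies*
$$\liminf_{n\to\infty}\mathbb P\big\{d_1(s_n)\ge\tfrac14n^{-1/2}\big\}>0,$$
*whereas $\mathbb E\,d_1(\hat s)\le\mathbb E\,d_\infty(\hat s)=O(\log n/n)$.*

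The first split of TREERANK gives up the point $2$ in order to fit noise at the point $3$. The gap between $t_1$ and $t_3$ in our criterion removes the reward for doing so.

## VII. CONCLUSION

When the level sets of $\eta$ lie in a VC class, the chords of the optimal ROC curve determine the minimax ranking error up to logarithms, and a single tree attains it for all curves. Three questions remain. We do not know the exact logarithmic factors in Corollary 7. The lower bound concerns the worst class of a given dimension, and particular classes may be easier. Finally, an efficient implementation of the splitting step for general classes is lacking.

## APPENDIX A - BASIC PROPERTIES

For $t\in[0,1)$, put $L_t(\psi)=\mathbb E[(\eta-t)_+-(\eta-t)\psi]$. The integrand is nonnegative. Item 1 below is a version of [1, Proposition 6], and the double integral in item 3 is the usual pairwise form of the AUC deficit [4], with ties counted one half.

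**Proposition 11.** *Let $s$ be a scoring function and $t\in[0,1)$.*

1) *For every $u$,*
$$\mathrm{ROC}^*(\alpha(\psi_u))-\beta(\psi_u)\le\frac{L_t(\psi_u)}{p(1-t)}.$$
*Moreover, $p(1-t)\,d_\infty(s)\ge\min_uL_t(\psi_u)$.*

2) *If $t\le q(u)$, then $L_t(\psi_u)=\Delta_s(u)+\int_u^1(q-t)_+$.*

3) *With $\chi(x,x')=\mathbb I\{s(x)<s(x')\}+\frac12\mathbb I\{s(x)=s(x')\}$,*
$$p(1-p)\,d_1(s)=\int_0^1\Delta_s(u)\,du=\iint(\eta(x)-\eta(x'))_+\,\chi(x,x')\,d\mu(x)\,d\mu(x').$$

*Proof.* We have $\mathbb E[(\eta-t)\psi]=p(1-t)\beta(\psi)-(1-p)t\,\alpha(\psi)$. Two rules with the same false positive rate therefore satisfy
$$p(1-t)\{\beta(\psi')-\beta(\psi)\}=L_t(\psi)-L_t(\psi').$$
For the first claim of item 1, take $\psi'$ on the optimal curve. For the second, take $\psi'=\mathbb I\{\eta>t\}$ and let $\psi$ give the highest point of the curve of $s$ at the same abscissa.

Item 2 follows from $L_t(\psi_u)=\int_0^1(q-t)_+-\int_0^u(q-t)+\Delta_s(u)$.

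For the first equality of item 3, note that the map $(\alpha,\beta)\mapsto((1-p)\alpha+p\beta,\,p\beta)$ has determinant $p(1-p)$. It sends the curve of $s$ to the graph of $u\mapsto\mathbb E[\eta\psi_u]$. ∎

To bound $d_\infty(s)$ through item 1, it suffices to treat $u\in(0,1)$. Indeed, the gap vanishes at $u=1$, and at $u=0$ it is at most its lower limit as $u\downarrow0$. Choosing $t=q(u)$ gives
$$p(1-\|\eta\|_\infty)\,d_\infty(s)\le\sup_u\Delta_s(u).\tag{5}$$

We also need some facts about $\varphi$. Clearly $1-\varphi(a)\asymp(1-a)^2$ and $\varphi(a)(1-\varphi(a))\asymp\sigma(a)^2$. Next,
$$\varphi(a)-\varphi(a')=\sin\big(\pi(a-a')/2\big)\sin(\pi\bar a),\qquad \bar a=(a+a')/2.$$
Since $\sigma(\bar a)\ge|a-a'|/2\ge|\sigma(\bar a)-\sigma(a)|$, this yields
$$|\varphi(a)-\varphi(a')|\asymp|a-a'|\,\big(\sigma(a)+|a-a'|\big),\qquad a,a'\in[0,1].\tag{6}$$

## APPENDIX B - PROOFS

### Proof of Proposition 3

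Constants in this proof may depend on the example.

1) We have $\mathsf H(I)\asymp|I|^2$, $\mathsf A(I)\asymp|I|^3$ and $\mathsf S(I)\asymp p|I|^3$. Thus $w_\kappa\mathsf H$ and $w_\kappa\mathsf A/|I|$ are at most of order $(\kappa/p)^{2/3}$. Intervals of length about $(\kappa/p)^{1/3}$ attain this order.

2) There are finitely many values, so $|q(v)-q(v')|\le C(\vartheta(v)-\vartheta(v'))^2$. By (2), $M(I)\le C\mathsf S(I)$, which gives the upper bounds. The interval $(0,1)$ gives the lower bounds.

3) With $h=\sup_{v\in I}|v-\frac12|$, we have $M(I)\asymp|I|^2h^{\zeta-1}$ and $\mathsf S(I)\asymp|I|^3h^{2\zeta-2}$. Put $h_*=\kappa^{1/(2\zeta+1)}$. Using $w_\kappa\le\min\{1,(\kappa/\mathsf S)^{2/3}\}$, we get for every $v\in I$
$$w_\kappa(I)M(I)\le C\min\{h^{\zeta+1},\kappa^{2/3}h^{-(\zeta-1)/3}\}\le C\kappa^{2/3}\max\{h_*,|v-\tfrac12|\}^{-(\zeta-1)/3}.$$
The supremum over $v$ bounds $\Omega_\infty$, and the integral bounds $\Omega_1$. For the lower bounds, use the interval of length $h_*$ centered at $1/2$, or cut $(0,1/4)$ into intervals of length about $\kappa^{1/3}$.

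4) Let $a=p\,\mathrm{ROC}^*(0)>0$, so that $q=1$ on $(0,a)$ and $q<1$ on $(a,1)$. For $I=(0,a+h)$, we have $M(I)\ge2a(1-q_I)$. Also $\mathsf S(I)\to0$ as $h\downarrow0$. ∎

### Proof of Theorem 4

**The class.** Let $V_0$ be the VC dimension of unions of at most five axis-parallel rectangles in the plane. It is a finite universal constant. Put $V_1=48^3V_0$ and $k=\lfloor V/V_0\rfloor$. Let $\mathcal X$ be the disjoint union of $k$ unit squares, with the uniform law $\mu$. Let $\mathcal C$ consist of the sets whose trace on each square is a union of at most five such rectangles. Its VC dimension is at most $kV_0\le V$. We view $q$ as a function on $\mathcal X$ through the horizontal coordinate $v$.

**The prior.** Fix a finite family $\mathcal I$ of disjoint intervals with $\mathsf S(I)>0$. For $I\in\mathcal I$, define $w=w(I)$ by
$$1/w=\lceil2880\,n\,\mathsf S(I)/k\rceil,\qquad\text{so that } w\ge c\,w_{V/n}(I).$$
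The set $\mathcal X_I=\{v\in I\}$ consists of $k$ *blocks*, one per square. Cut each block into $1/w$ equal horizontal strips and choose one uniformly. On that strip, set $\eta=q(v\oplus h)$, where $\oplus$ is cyclic translation in $I$ and $h$ is uniform on $[0,|I|)$. Make these choices independently for all blocks and all $I$. Everywhere else, set $\eta=q$.

Every such $\eta$ has profile $q$. Given $t$, at most one $I\in\mathcal I$ meets both $\{q>t\}$ and its complement, and translations in the other intervals do not affect $\{\eta>t\}$. On each square, this set thus consists of at most one rectangle above a strip, one below it and three inside it. So Assumption A holds.

Below, $\mathbb E$ averages over the prior and the data. The data include any randomization of the learner.

**The basic inequality.** Fix $I\in\mathcal I$ and write $M=M(I)$. We claim that every data-dependent $f:\mathcal X\to[0,1]$ satisfies
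$$\mathbb E\int_{\mathcal X_I}(\eta-q_I)f\,d\mu\le(1-w)\,\mathbb E\int_{\mathcal X_I}(q-q_I)f\,d\mu+\frac{wM}8.\tag{7}$$

Consider one block $U$. Let $\mathbb E'$ refer to the same prior, but with data generated after resetting $\eta$ to $q$ on $U$. The squared Hellinger distance between Bernoulli laws with means $\varphi(a)$ and $\varphi(a')$ is
$$2-2\cos(\pi(a-a')/2)\le\pi^2(a-a')^2/4.$$
For one observation, the squared Hellinger distance between the two models therefore has prior mean at most $\frac{\pi^2}4\cdot\frac wk\cdot2\mathsf S(I)\le5w\mathsf S(I)/k$. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. Hence the mean total variation distance between the two laws of the sample is at most $\sqrt{5nw\mathsf S(I)/k}\le1/24$.

Under $\mathbb E'$, the function $f$ is independent of the strip and translation chosen in $U$. The prior mean of $\eta-q$ on $U$ is $w(q_I-q)$. Therefore
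$$\mathbb E'\int_U(\eta-q)f\,d\mu=\mathbb E'\int_Uw(q_I-q)f\,d\mu.$$
As $f$ varies, the two integrals range over intervals of lengths at most $2wM/k$ and $wM/k$. Replacing $\mathbb E'$ by $\mathbb E$ on both sides thus costs at most $3wM/(24k)$. Summing over the $k$ blocks proves (7).

**The AUC case.** By Proposition 11, $p(1-p)d_1(s_n)$ is at least the sum over $I\in\mathcal I$ of the double integrals restricted to $\mathcal X_I^2$. Put
$$f(x)=|I|^{-1}\int_{\mathcal X_I}\chi(x',x)\,d\mu(x')\in[0,1].$$
Using $z_+=(|z|+z)/2$, $\chi(x,x')+\chi(x',x)=1$ and $\int_{\mathcal X_I}(\eta-q_I)\,d\mu=0$, we get
$$\iint_{\mathcal X_I^2}(\eta(x)-\eta(x'))_+\,\chi(x,x')\,d\mu\,d\mu=\frac{\Gamma(I)}4-|I|\int_{\mathcal X_I}(\eta-q_I)f\,d\mu.\tag{8}$$
The same identity holds with $q$ in place of $\eta$. Its left side is nonnegative, so $|I|\int_{\mathcal X_I}(q-q_I)f\,d\mu\le\Gamma(I)/4$. By (7) and (2), the expectation of (8) is at least
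$$\frac{w\Gamma(I)}4-\frac{w|I|M}8\ge\frac{w\Gamma(I)}8.$$
Hence $\mathbb E\,d_1(s_n)\ge\frac12\sum_{I\in\mathcal I}w(I)\mathsf A(I)$. Now take the supremum over $\mathcal I$.

**The sup norm case.** Take $\mathcal I=\{I\}$. Let $\tilde\eta$ be the posterior mean of $\eta$, and put $g=\tilde\eta-q_I-(1-w)(q-q_I)$. With $f=\mathbb I\{g>0\}$, inequality (7) gives $\mathbb E\int_{\mathcal X_I}g_+\,d\mu\le wM/8$.

Let $\psi_u$ be the selection rules of $s_n$. Since $\mu$ is fixed, they are functions of the data. Restricting the integrand of $L_{q_I}$ to $\mathcal X_I$ gives, for every $u$,
$$L_{q_I}(\psi_u)\ge\frac M2-\int_{\mathcal X_I}(\eta-q_I)\psi_u\,d\mu\ge\frac{wM}2-\int_{\mathcal X_I}g_+\,d\mu-\int_{\mathcal X_I}(\eta-\tilde\eta)\psi_u\,d\mu.\tag{9}$$

We control the last term uniformly in $u$. It equals $(G_+-\bar G_+)(u)-(G_--\bar G_-)(u)$, where $G_\pm(u)=\int(\eta-q)_\pm\psi_u\,d\mu$ and $\bar G_\pm$ is the posterior mean of $G_\pm$. The prior and the likelihood both factorize over the squares. Given the data, $G_\pm(u)$ is therefore a sum of $k$ independent terms with values in $[0,wM/k]$.

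The functions $G_\pm$ and $\bar G_\pm$ are continuous, nondecreasing and zero at $0$. Choose a grid of $N=\lceil k^{1/3}\rceil$ steps, over each of which $\bar G_\pm$ increases by at most $wM/N$. Monotonicity between grid points and the variance bound at the grid points give
$$\mathbb E\sup_u|G_\pm(u)-\bar G_\pm(u)|\le wM\big(1/N+\sqrt{N/k}\big)\le3wMk^{-1/3}\le wM/16.$$
Inserting these bounds in (9) yields $\mathbb E\min_uL_{q_I}(\psi_u)\ge wM/4$. By Proposition 11, $\mathbb E\,d_\infty(s_n)\ge w\mathsf H(I)/2$. Now take the supremum over $I$. ∎

### Proof of Proposition 5

Let $\psi_u$ and $\psi_u^*$ be the selection rules of $\hat s$ and $\eta$. The measures
$$\nu_1=(\psi_u^*-\psi_u)_+\,\mu,\qquad \nu_2=(\psi_u-\psi_u^*)_+\,\mu$$
have equal mass, and $\nu_1+\nu_2\le\mu$. For any coupling $\nu$ of them,
$$\Delta_{\hat s}(u)=\int(\eta(x)-\eta(x'))\,d\nu(x,x').$$
For $\nu$-almost every pair, $\theta(x)\ge\vartheta(u)\ge\theta(x')$ and $\hat s(x)\le\hat s(x')$.

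By (4), the windows attached to $x$ and $x'$ must intersect, since otherwise $\theta$ and $\hat s$ would order the two points strictly and in the same way. Assign the pair to the larger window $W$, choosing that of $x$ if the sizes are equal. Then $\theta(x)$, $\theta(x')$ and $\vartheta(u)$ all lie in $W^*$. In particular, $u\in I_W$.

The pairs assigned to $W$ have mass at most $\nu_1(F_W)+\nu_2(F_W)\le\mu(F_W)$. By (6) and $\sigma(m)\ge r$, the oscillation of $\varphi$ on $W^*$ is at most $Cr\sigma(m)$. These pairs thus contribute at most $C\xi_W$.

On the other hand, let $J$ be an interval and $I=\vartheta^{-1}(J)$. Any set $\mathcal E$ of pairs with $\theta(x),\theta(x')\in J$ satisfies
$$\int_{\mathcal E}(\eta(x)-\eta(x'))\,d\nu\le\int_{\{\theta\in J\}}|\eta-q_I|\,d(\nu_1+\nu_2)\le M(I).\tag{10}$$
Taking $J=W^*$ gives the other term of the minimum. ∎

### Proof of Theorem 6 and Corollary 7

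We start with two lemmas, stated so as to serve for Theorems 8 and 9 as well. In the bracketing case, constants may depend on $A$ and $\rho$. Let $\mathcal A$ consist of the members of $\mathcal C$ and their complements.

**Lemma 12.** *Let $f$ be a function of $(X,Y)$ with $|f|\le1$, and let $K\ge1$ and $y>0$. With probability at least $1-e^{-y}$,*
$$\sup_{B\in\mathcal A}\Big\{|(P_n-P)f\mathbb I_B|-\frac1{2K}Pf^2\mathbb I_B\Big\}\le\frac{CK(\Lambda+y)}n.$$
*Here $\Lambda=V\log\big(e+\frac{nPf^2}{K^2V}\big)$ in the VC case, and $\Lambda=1+(n/K^2)^{\rho/(1+\rho)}$ under the bracketing condition of Theorem 9.*

*Proof.* Let $N(v)$ be the supremum of $|(P_n-P)f\mathbb I_B|$ over $B\in\mathcal A$ with $Pf^2\mathbb I_B\le v$. We use the known inequality
$$\mathbb EN(v)\le C\big(\sqrt{v\ell(v)/n}+\ell(v)/n\big).\tag{11}$$

In the VC case, it holds with $\ell(v)=V\log(e+Pf^2/v)$. Indeed, apply [19, Theorem 2.6.4] to the probability measure proportional to $f^2dQ$. This shows that the functions $f\mathbb I_B$ have $L_2(Q)$-covering numbers at most $(C/\varepsilon)^{2V}$ at radius $\varepsilon\|f\|_{L_2(Q)}$, for every $Q$. Then (11) is [20, Corollary 5.1] with envelope $|f|$; see also [14].

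In the bracketing case, a bracket of sets of size $\varepsilon^2$ gives an $L_2(P)$-bracket of size $\varepsilon$ for $f\mathbb I_B$. Then [19, Lemma 3.4.2] gives (11) with $\ell(v)=1+v^{-\rho}$.

In both cases, $\ell(v)\le\Lambda$ for $v\ge K^2\Lambda/n$. Talagrand's inequality, in Bousquet's form [21], gives
$$N(v)\le C\big(\mathbb EN(v)+\sqrt{vy'/n}+y'/n\big)$$
with probability at least $1-e^{-y'}$. Apply it to $v_j=2^jK^2(\Lambda+y)/n$ with $y'=y+j+1$, for all $j\ge0$. With probability at least $1-e^{-y}$,
$$N(v_j)\le C(j+1)2^{j/2}K(\Lambda+y)/n\qquad\text{for all }j\ge0.$$
The case $j=0$ handles the sets with $Pf^2\mathbb I_B\le v_0$. If $v_{j-1}<Pf^2\mathbb I_B\le v_j$, the subtracted term is at least $2^{j-2}K(\Lambda+y)/n$. The lemma follows because $C(j+1)2^{j/2}-2^{j-2}$ is bounded above. ∎

**Lemma 13.** *Let Assumption A hold, let $W=[m-r,m+r]$ have depth at most $D$, and let $y>0$. Under the conditions of Theorems 6, 8 and 9 respectively, with probability at least $1-8e^{-y}$,*
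$$\xi_W\le\frac{C\sigma(m)}{nr}\,(V\log n+y),\tag{12}$$
$$\xi_W\le\frac C{nr}\Big(V\log\Big(e+\frac{nbr^{2+\gamma}}V\Big)+y\Big),\tag{13}$$
$$\xi_W\le\frac C{nr}\big(1+(nr^2)^{\rho/(1+\rho)}+y\big).\tag{14}$$

*Proof.* At depth $D$, we have $nr^2\le1$ and hence $\xi_W\le\sigma(m)/(nr)$. This implies all three bounds. Suppose now that the depth is less than $D$.

**Reduction to one split.** If $x\in F_W$, then $\theta(x)$ lies in $W$ but not in the next window.

- If $x$ moved up, then $x\in B_{J^+}$ and $\theta(x)<m$.
- If $x$ moved down, then $x\notin B_{J^-}$ and $\theta(x)>m$.
- Otherwise, $x\in B_{J^-}\setminus B_{J^+}$ and $|\theta(x)-m|>r/2$.

Thus $F_W\subset E_{J^-}\cup E_{J^+}$, with $E_J$ as in Remark 1.

**A deterministic bound.** Fix $J\in\{J^-,J^+\}$ and put $R_j=\{\eta>t_j\}\in\mathcal C$. For a measurable set $U$, define
$$\Xi(t,U)=\sup_{B\in\mathcal A}\Big\{\big|(P_n-P)[(Z-t)\mathbb I_{B\cap U}]\big|-\tfrac12P\big[|\eta-t|\mathbb I_{B\cap U}\big]\Big\}.$$
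Let $\Xi_J$ be the maximum of $\Xi(t,U)$ over the four pairs
$$(t_3,R_2^c),\qquad(t_1,R_2),\qquad(t_3,R_4),\qquad(t_1,R_0^c).$$
Since $\eta<t_3$ on $R_2^c$ and $\eta>t_1$ on $R_2$, we have $T_J(R_2)\le\Xi_J$. Hence $T_J(B_J)\le\Xi_J$. Choosing $R=R_4$ and then $R=R_0$ in the definition of $T_J(B_J)$ gives
$$T_J(B_J)\ge\tfrac12(t_4-t_3)\,\mu(R_4\setminus B_J)-\Xi_J,\qquad T_J(B_J)\ge\tfrac12(t_1-t_0)\,\mu(B_J\setminus R_0)-\Xi_J.$$
On $J$ we have $\sigma\asymp\sigma(m)$, so (6) gives $t_{j+1}-t_j\ge cr\sigma(m)$. Therefore
$$r\,\sigma(m)\,\mu(E_J)\le C\,\Xi_J.$$

**Bounding $\Xi_J$.** In each of the four pairs, $t=\varphi(a)$ with $a\in J$, and $|\theta-a|\ge r/8$ on $U$. By (6),
$$\mathbb E[(Z-t)^2\mid X]=t(1-t)+(\eta-t)(1-2t)\le\Big(1+\frac{C\sigma(a)}{|\theta-a|}\Big)|\eta-t|.$$
Consequently, Lemma 12 with $f=(Z-t)\mathbb I_U$ bounds $\Xi(t,U)$ whenever $K\ge1+C\sigma(a)/|\theta-a|$ on $U$. The choice $K=C\sigma(m)/r$ leads to (12), and $K=C/r$ leads to (14).

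For (13), split $U$ into the shells
$$U_i=U\cap\{r_i\le|\theta-a|<2r_i\},\qquad r_i=2^ir/8\le1,\quad i\ge0.$$
Then $\Xi(t,U)\le\sum_i\Xi(t,U_i)$. On $U_i$, apply Lemma 12 with $K=C/r_i$ and with $y+i+1$ in place of $y$. Here $Pf^2\le\mu(U_i)\le4br_i^\gamma$. With probability at least $1-e^{-y}$,
$$\Xi(t,U)\le\frac C{nr}\sum_{i\ge0}\frac{i+1}{2^i}\Big(V\log\Big(e+\frac{nbr^{2+\gamma}}V\Big)+y\Big).$$
A union bound over the two intervals $J$ and the four pairs completes the proof. ∎

We return to Theorem 6. There are at most $4\sqrt n$ windows. By (12) and Proposition 5, with probability at least $1-\delta$, we have $\xi_W\le C\kappa\sigma(m)/r$ for all $W$, and hence for all $u$
$$\Delta_{\hat s}(u)\le C\sum_{W:\,u\in I_W}e_W,\qquad e_W=\min\{M(I_W),\ \kappa\sigma(m)/r\}.\tag{15}$$
We work on this event.

For $a,a'\in W^*$, we have $|a-a'|\le6r$ and $\sigma(m)\le\sigma(a)+3r$. So (6) gives
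$$(a-a')^2\le C\frac r{\sigma(m)}\,|\varphi(a)-\varphi(a')|.$$
If $M(I_W)>0$, take $a=\vartheta(v)$ and $a'=\varphi^{-1}(q_{I_W})$, and integrate over $v\in I_W$. This yields $\mathsf S(I_W)\le CrM(I_W)/\sigma(m)$. In all cases, therefore,
$$e_W\le C\,w_\kappa(I_W)\,M(I_W).\tag{16}$$

**The AUC case.** Integrate (15) over $u$, and use (16), (2) and Proposition 11:
$$d_1(\hat s)\le C\sum_Ww_\kappa(I_W)\,\mathsf A(I_W).$$
The intervals $I_W$ form $7D$ families of disjoint intervals. The sum is thus at most $7D\,\Omega_1(\kappa)$, and $D\le C\log n$.

**The sup norm case.** Fix $u\in(0,1)$ and write $g=\mathrm{ROC}^*(\alpha(\psi_u))-\beta(\psi_u)$. By (15), $\Delta_{\hat s}(u)\le CDe_W$ for some window $W$ with $u\in I_W$.

Suppose first that $1-m\ge4r$. Then $1-\varphi$ is positive on $W^*$ and varies there by a bounded factor. Proposition 11 with $t=q(u)$, followed by (16), gives
$$g\le\frac{\Delta_{\hat s}(u)}{p(1-q(u))}\le CD\,w_\kappa(I_W)\mathsf H(I_W)\le CD\,\Omega_\infty(\kappa).$$

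Suppose now that $1-m<4r$. Then $\sigma(m)/r<4$, so $\Delta_{\hat s}(u)\le CD\kappa$. By (6), every interval satisfies $\mathsf S(I)\le CM(I)$. Hence
$$M(I)\le\kappa\ \Longrightarrow\ \mathsf H(I)\le C\,\Omega_\infty(\kappa).\tag{17}$$
If $I=(0,1)$ has $M(I)\le\kappa$, take $t=p$. Then $L_p(\psi_u)\le M(I)$, so $g\le2\mathsf H(I)$, and (17) concludes.

Otherwise, continuity provides $I=(0,v)$ with $M(I)=\kappa$. Take $t=\min\{q(u),q_I\}<1$. Since $q\le q_I$ on $(v,1)$, we have $\int_0^1(q-q_I)_+=\kappa/2$. Proposition 11 and (17) give
$$g\le\frac{\Delta_{\hat s}(u)+\kappa/2}{p(1-q_I)}\le CD\,\mathsf H(I)\le CD\,\Omega_\infty(\kappa).$$

**The case $\epsilon\le\eta\le1-\epsilon$.** Fix $u$ and let $I_d=\{v:|\vartheta(v)-\vartheta(u)|\le6\cdot2^{-d}\}$ for $d\ge1$. In the proof of Proposition 5, apply (10) at once to all pairs assigned to windows of depth at least $d$. Bound the contribution of each other window by $C\xi_W$. This gives
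$$\Delta_{\hat s}(u)\le M(I_d)+C\kappa(2^d-2).$$
By (6), $\mathsf S(I_d)\le C_\epsilon2^{-d}M(I_d)$, and so
$$\min\{M(I_d),\kappa2^d\}\le C_\epsilon\,\Omega_\infty(\kappa).$$
Choose the least $d$ with $M(I_d)\le\kappa2^d$. Use the last display at $d$, and also at $d-1$ if $d>1$. We obtain $\Delta_{\hat s}(u)\le C_\epsilon\Omega_\infty(\kappa)$, and (5) completes the proof of Theorem 6.

**The corollary.** By (3), the bound of Theorem 6 is at most
$$C\log n\,\big(\log n+\log(1/\delta)\big)\,\Omega_i(V/n).$$
Since $\hat s$ does not depend on $\delta$, integrating over $\delta$ gives the upper bound. The lower bound is Theorem 4. ∎

### Proof of Theorem 8

Assumption B gives $M(I_W)\le Cbr^{1+\gamma}$. For $V'\ge V$, put
$$r_*=\Big(\frac{V'}{nb}\Big)^{1/(2+\gamma)},\qquad \Phi(r)=\frac{V'}{nr}\log(e+r/r_*).$$
The map $V\mapsto V\log(e+z/V)$ is increasing for $z\ge0$. So the right side of (13) is at most $C\Phi(r)$ when $y\le CV'$. Summing separately over $r\le r_*$ and $r>r_*$ gives
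$$\sum_{r=2^{-d}}\min\{br^{1+\gamma},\Phi(r)\}\le Cbr_*^{1+\gamma}=Cb^{\frac1{2+\gamma}}(V'/n)^{\frac{1+\gamma}{2+\gamma}}.\tag{18}$$

**The AUC case.** Take $\ell=\log(e/\delta)$ and $V'=V+\ell$. Integrating the tail bound (13) gives $\|\xi_W\|_{L_\ell}\le C\Phi(r)$. By Propositions 5 and 11,
$$p(1-p)\,d_1(\hat s)\le C\sum_W|I_W|\min\{M(I_W),\xi_W\}.$$
At each depth, the lengths $|I_W|$ sum to at most $7$. By Minkowski's inequality, the $L_\ell$-norm of the left side is at most a constant times (18). By Markov's inequality, a variable exceeds $e$ times its $L_\ell$-norm with probability at most $e^{-\ell}\le\delta$.

**The sup norm case.** Take $V'=V+\log(n/\delta)$ and $y=\log(32\sqrt n/\delta)$. With probability at least $1-\delta$, (13) holds for all windows. Each $u$ lies in at most seven intervals $I_W$ per depth. Proposition 5, (18) and (5) give the result. ∎

### Proof of Theorem 9

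Apply (14) to all windows with $y=\log(32n^{3/2})$, and put $r_*=n^{-1/(2+\gamma+\gamma\rho)}$. For $r\ge r_*$, the quantity $(nr^2)^{\rho/(1+\rho)}$ is at least a fixed positive power of $n$, so it dominates $1+y$ up to a constant. For these windows,
$$\xi_W\le Cn^{-1/(1+\rho)}r^{-(1-\rho)/(1+\rho)}.$$
For $r<r_*$, use $M(I_W)\le Cbr^{1+\gamma}$. Both bounds sum geometrically over dyadic $r$, to at most $Cr_*^{1+\gamma}$. Proposition 5 gives $\sup_u\Delta_{\hat s}(u)\le Cr_*^{1+\gamma}$. We conclude by Proposition 11 and (5). ∎

### Proof of Proposition 10

At the root, TREERANK maximizes over $B\in\mathcal C$ the difference between the empirical true and false positive rates. When both labels occur, this is a positive multiple of $\sum_{x\in B}S_x$, where
$$S_x=n^{-1/2}\sum_{i=1}^n(Z_i-P_nZ)\,\mathbb I\{X_i=x\},\qquad\sum_{x\in\mathcal X}S_x=0.$$
Here $p=1/2$. Computing means and variances shows that $S_1\to+\infty$ and $S_2\to1/4$ in probability. For $x\in\{3,4\}$,
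$$S_x=n^{-1/2}\sum_{i=1}^n(Z_i-\tfrac12)\big(\mathbb I\{X_i=x\}-\tfrac14\big)+o_{\mathbb P}(1).$$
So $(S_3,S_4)$ converges to a centered Gaussian vector with variances $3/64$ and covariance $-1/64$. The event
$$\{S_1>0,\ S_2<1,\ S_3>1,\ S_4<-1\}$$
therefore has positive limiting probability. On this event, $\{1,3\}$ is the unique maximizer, and the point $3$ is ranked above the point $2$ at every depth. Proposition 11 then gives
$$d_1(s_n)\ge4\,\mu\{2\}\,\mu\{3\}\,(\eta(2)-\eta(3))=\tfrac14n^{-1/2}.$$
The bound for $\hat s$ follows from the last assertion of Theorem 6 and item 2 of Proposition 3, after integration over $\delta$. ∎
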